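# A tangent-line proof of the optimal piece-wise quadratic lower bound for logistic log-likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tangent lower bounds for logistic log-likelihoods underlie many minorize-maximize (MM) algorithms and variational Bayes (VB) approximations. Anceschi et al. (2024) introduced a piece-wise quadratic bound that improves on every tangent quadratic one, and showed that it is optimal among quadratics augmented by an absolute value. Their proof uses a sign analysis for validity and a separate comparison of coefficients for optimality. This article obtains both properties from one observation. After subtracting the value at the origin and dividing by the argument, the target becomes convex, every competing bound becomes concave, and the piece-wise quadratic bound becomes their common tangent line. The proof is short and uses only elementary calculus. It also shows that, when the point of contact is the origin, optimality needs a condition that the original proof uses implicitly. We give the weakest such condition.

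**Keywords:** Convexity; Logit link; Piece-wise Quadratic Bounds; Tangent Minorizer; Variational Bayes

## 1 Introduction

Inference in logistic regression often replaces the log-likelihood with a simpler function that lies below it and touches it at the current estimate. The classical choices are quadratic. Böhning and Lindsay (1988) use a global bound on the curvature, whereas Jaakkola and Jordan (2000) draw a tangent line after a change of variable. The second bound is the best tangent quadratic one (De Leeuw and Lange, 2009). It is known as the PG bound because of its link with Pólya-Gamma data augmentation (Durante and Rigon, 2019).

Anceschi et al. (2024) go beyond the quadratic class by adding a multiple of the absolute value of the linear predictor. Their main result, stated in their Proposition 3 and Lemma 4, is that the resulting piece-wise quadratic (PQ) function is a valid lower bound, dominates PG, and is optimal in the enlarged class. They remark that validity calls for finer arguments than the inequalities behind the classical bounds.

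In this article we show that the tangent-line inequality suffices, for optimality as well as for validity. Sections 2–3 recall the setting and the bounds. Section 4 describes the transformation that turns PQ into a tangent line and states the main result. It also shows that the printed optimality statement, read literally, fails when the point of contact is zero. We prove that statement in every case in which it is true, which includes all those covered by the original proof. Section 5 gives two direct consequences for MM and VB. The Supplementary Material contains a comparison with earlier arguments and the complete proofs, which rely on none of the cited results.

## 2 Tangent lower bounds in logistic regression

For responses $y_i\in\{0,1\}$ and predictors $\mathbf x_i\in\mathbb R^p$, the logistic log-likelihood is

$$
\ell(\boldsymbol\beta)=\sum\nolimits_{i=1}^n\big[(y_i-0.5)\,\mathbf x_i^\top\boldsymbol\beta+h(\mathbf x_i^\top\boldsymbol\beta)\big],\qquad h(r)=-\log(e^{r/2}+e^{-r/2}). \tag{1}
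$$

The function $h$ is smooth and even, with $h'(r)=-\tanh(r/2)/2$ and $h''(r)=-\operatorname{sech}^2(r/2)/4$. A *tangent minorizer* of $h$ is a function $\underline h$ such that

$$
\underline h(\zeta\mid\zeta)=h(\zeta)\qquad\text{and}\qquad \underline h(r\mid\zeta)\le h(r)\qquad\forall\, r,\zeta\in\mathbb R. \tag{2}
$$

Substituting $\underline h(\mathbf x_i^\top\boldsymbol\beta\mid\zeta_i)$ for $h(\mathbf x_i^\top\boldsymbol\beta)$ in (1) gives a lower bound for $\ell$. Inequalities between minorizers pass to these bounds by summation, so it is enough to work in one dimension. Throughout, we write

$$
s=|r|,\qquad z=|\zeta|.
$$

## 3 Quadratic and piece-wise quadratic lower bounds

The bounds of Jaakkola and Jordan (2000) and Anceschi et al. (2024) are, respectively,

$$
\begin{aligned}
\underline h_{\rm PG}(r\mid\zeta)&=h(\zeta)-w_{\rm PG}(\zeta)(s^2-z^2)/2,\\
\underline h_{\rm PQ}(r\mid\zeta)&=h(\zeta)-w_{\rm PQ}(\zeta)(s^2-z^2)/2-\nu_{\rm PQ}(\zeta)(s-z),
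\end{aligned} \tag{3}
$$

with coefficients

$$
w_{\rm PG}(\zeta)=\frac{\tanh(z/2)}{2z},\qquad
w_{\rm PQ}(\zeta)=2w_{\rm PG}(\zeta)-\frac{2\log\cosh(z/2)}{z^2},\qquad
\nu_{\rm PQ}(\zeta)=z\,[w_{\rm PG}(\zeta)-w_{\rm PQ}(\zeta)]. \tag{4}
$$

At $\zeta=0$ these take their limiting values $1/4$, $1/4$ and $0$, so both bounds equal $h(0)-r^2/8$. The class in which PQ is to be optimal is

$$
\mathcal H_{\rm S}=\big\{\,\underline h\ :\ \text{(2) holds and }\ \underline h(r\mid\zeta)=a(\zeta)+b(\zeta)r+c(\zeta)r^2+d(\zeta)|r|\ \text{ for some } a,b,c,d\,\big\}.
$$

Its members need not be even or concave in $r$. Those with $d\equiv0$ are the tangent quadratic minorizers.

## 4 The PQ lower bound as a tangent line

Consider the mean slope of $h$ over $[0,s]$, together with its tangent line at $z$:

$$
m(s)=\int_0^1h'(ts)\,dt,\qquad T_z(s)=m(z)+m'(z)(s-z). \tag{5}
$$

For $s>0$ we have $m(s)=[h(s)-h(0)]/s$. Since $h'$ is convex on $[0,\infty)$, so is its average $m$. Moreover, as checked in Lemma B.1,

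$$
h(r)=h(0)+s\,m(s),\qquad \underline h_{\rm PQ}(r\mid\zeta)=h(0)+s\,T_z(s). \tag{6}
$$

The PQ bound is therefore valid because a convex function lies above its tangents. The same inequality, evaluated at $s=0$, gives the comparison with PG.

**Proposition 1.** *For all $r,\zeta\in\mathbb R$, we have $h(r)\ge\underline h_{\rm PQ}(r\mid\zeta)\ge\underline h_{\rm PG}(r\mid\zeta)$.*

Now apply the same transformation to a member of $\mathcal H_{\rm S}$. On the positive half-line the result is an affine function plus a non-positive multiple of $1/s$, and hence is concave. A concave function lies below its tangents, and this gives optimality.

**Lemma 2.** *Let $\underline h_{\rm S}\in\mathcal H_{\rm S}$. For every $\zeta\neq0$,*

$$
h(r)\ge\underline h_{\rm PQ}(r\mid\zeta)\ge\underline h_{\rm S}(r\mid\zeta)\qquad\forall\,r\in\mathbb R. \tag{7}
$$

*For $\zeta=0$, (7) holds if and only if $c(0)\le-1/8$. This condition is automatic when $\underline h_{\rm S}(\cdot\mid0)$ is differentiable at $0$, that is, when $d(0)=0$.*

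In particular, at every $\zeta\in\mathbb R$, PQ dominates each member of $\mathcal H_{\rm S}$ that is differentiable at its point of contact. This includes every tangent quadratic minorizer.

### 4.1 Optimality properties at the origin

Lemma 4 of Anceschi et al. (2024) states (7) for all $\zeta$ with no condition. At $\zeta=0$, its proof requires both one-sided derivatives of the competitor to equal $h'(0)$, which forces $d(0)=0$. If tangency is understood to include this requirement, Lemma 2 contains their statement in full.

The requirement does not follow from (2) alone. Since $\cosh(r/2)\le e^{|r|/2}$, the function $h(0)-|r|/2$ lies below $h$ and touches it at $0$. Using this function at $\zeta=0$, and PQ at every other $\zeta$, defines a member of $\mathcal H_{\rm S}$. However,

$$
h(0)-|r|/2\;>\;h(0)-r^2/8=\underline h_{\rm PQ}(r\mid0)\qquad\text{for } |r|>4.
$$

A condition at $\zeta=0$ is thus unavoidable. Proposition 1, on which the MM and VB schemes of Anceschi et al. (2024) rest, is unaffected.

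## 5 Applicability of the tangent-line representation

### 5.1 Minorize-maximize algorithms

The proofs below give $w_{\rm PQ}(\zeta)=-2m'(z)$ and $\nu_{\rm PQ}(\zeta)\ge0$. Since $h''<0$, we have $m'<0$, and so $w_{\rm PQ}(\zeta)>0$. These signs make the PQ bound for $\ell$ concave in $\boldsymbol\beta$, as required by the generalized lasso updates of Anceschi et al. (2024).

### 5.2 Variational Bayes

In VB the linear predictor is a random variable $R$, and $\zeta$ is chosen to maximize $\mathbb E[\underline h_{\rm PQ}(R\mid\zeta)]$. Assume $0<\mathbb E[R^2]<\infty$ and set $z^*=\mathbb E[R^2]/\mathbb E|R|$. Since $T_z$ is affine and $m$ is strictly convex, (6) yields

$$
\mathbb E[\underline h_{\rm PQ}(R\mid\zeta)]=h(0)+\mathbb E|R|\;T_z(z^*)\;\le\;h(0)+\mathbb E|R|\;m(z^*),
$$

with equality exactly when $|\zeta|=z^*$. Anceschi et al. (2024) find this update as a stationary point, by differentiating the coefficients in (4). The display shows directly that it is the global maximizer, unique up to sign.

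---

# Supplementary Material

## A Previously available arguments

The closest earlier work is the original proof of Anceschi et al. (2024), the only proof of the full result that we know of. For validity, it writes the gap between PQ and $h$ as the integral of a concave function. An auxiliary lemma then locates the zeros of that function and determines the sign of the integral on each side of $\zeta$. For optimality, it derives a system of constraints on the coefficients of a competitor and compares them with those of PQ. The proof below replaces both the sign analysis and the system of constraints with a tangent-line inequality.

Three ingredients are taken from that paper. The first is the use of the monotonicity of $h''$ on $[0,\infty)$. The second is testing a competitor at $0$ and at $-\zeta$; for quadratics, this use of symmetry goes back to De Leeuw and Lange (2009). The third is the comparison with PG, where identity (9) is their arithmetic-geometric mean step written as a square. The general plan of drawing a tangent after a transformation is that of Jaakkola and Jordan (2000), who transform the argument rather than the function.

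The inequality $h\ge\underline h_{\rm PQ}$ can also be deduced from the theory of higher-order convexity (Popoviciu, 1934; see Marinescu and Niculescu, 2023, for a survey). One may use the support theorem of Wąsowicz (2007, Corollary 10), proved through limits of interpolating polynomials. One may also use the remainder formula for Hermite interpolation, proved by repeated use of Rolle's theorem. Both routes leave optimality to a separate argument.

Finally, it is classical that the mean of a convex function is convex (e.g., Bruckner and Ostrow, 1962). What we add is the identification (6), and the observation that the same line $T_z$ separates the target from all of its competitors.

## B Technical lemma and proofs

### B.1 Technical lemma

**Lemma B.1.** *The function $m$ is strictly convex on $[0,\infty)$, with $m(0)=0$ and $m'(0)=-1/8$. The identities (6) hold, and*

$$
w_{\rm PQ}(\zeta)=-2m'(z),\qquad \nu_{\rm PQ}(\zeta)=z\,m'(z)-m(z)=-T_z(0). \tag{8}
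$$

*Proof of Lemma B.1.* Since $h''$ is strictly increasing on $[0,\infty)$, so is $m'(s)=\int_0^1t\,h''(ts)\,dt$. Also $m(0)=h'(0)=0$ and $m'(0)=h''(0)/2=-1/8$.

The first identity in (6) is the fundamental theorem of calculus. This identity and its derivative give

$$
\log\cosh(z/2)=-z\,m(z),\qquad z\,w_{\rm PG}(\zeta)=-h'(z)=-m(z)-z\,m'(z).
$$

Inserting these into (4) gives (8) for $z>0$. For $z=0$, (8) reads $w_{\rm PQ}(0)=1/4$ and $\nu_{\rm PQ}(0)=0$, which is true. Then (3) becomes

$$
\underline h_{\rm PQ}(r\mid\zeta)=h(0)+z\,m(z)+m'(z)(s^2-z^2)+[m(z)-z\,m'(z)](s-z)=h(0)+s\,T_z(s).\qquad\square
$$

### B.2 Proofs

*Proof of Proposition 1.* By convexity, $m\ge T_z$ on $[0,\infty)$. Hence $h\ge\underline h_{\rm PQ}$ by (6), and $\nu_{\rm PQ}(\zeta)=m(0)-T_z(0)\ge0$ by (8). The PQ and PG bounds coincide if $z=0$. Otherwise $w_{\rm PG}(\zeta)-w_{\rm PQ}(\zeta)=\nu_{\rm PQ}(\zeta)/z$, so (3) gives

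$$
\underline h_{\rm PQ}(r\mid\zeta)-\underline h_{\rm PG}(r\mid\zeta)=\nu_{\rm PQ}(\zeta)\,\frac{(s-z)^2}{2z}\ge0. \tag{9}
$$

This proves the second inequality. $\square$

*Proof of Lemma 2.* Only the second inequality in (7) remains to be studied. Fix $\zeta$ and write $q(r)=\underline h_{\rm S}(r\mid\zeta)=a+br+cr^2+d|r|$.

Let $\zeta\ne0$. Replacing $q(r)$ by $q(-r)$ if necessary, we may assume $\zeta=z>0$. From $q(-z)\le h(-z)=h(z)=q(z)$ we get $b\ge0$, and so $q(r)\le q(s)$. Since $a=q(0)\le h(0)$, the function

$$
k(s)=\frac{q(s)-h(0)}{s}=\frac{a-h(0)}{s}+b+d+cs
$$

is concave on $(0,\infty)$. By (2), $k\le m$, with equality at the interior point $z$. The two functions therefore have the same tangent line $T_z$ there, and concavity gives $k\le T_z$. Thus, for $r\neq0$,

$$
q(r)\le q(s)=h(0)+s\,k(s)\le h(0)+s\,T_z(s)=\underline h_{\rm PQ}(r\mid\zeta).
$$

The case $r=0$ follows by continuity.

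Let $\zeta=0$. Then $a=h(0)$, and the inequalities $q(\pm s)\le h(s)$ become

$$
|b|+d+cs\le m(s)\qquad\forall\,s>0. \tag{10}
$$

Letting $s\downarrow0$ gives $|b|+d\le0$, so $q(r)\le h(0)+cr^2$. Hence $c\le-1/8$ suffices for $q(r)\le h(0)-r^2/8=\underline h_{\rm PQ}(r\mid0)$. It is also necessary, as is seen by dividing this last inequality by $r^2$ and letting $r\to\infty$. Finally, if $d=0$, then (10) gives $c\le m(s)/s$, which tends to $m'(0)=-1/8$ as $s\downarrow0$. $\square$
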